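\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\M}{\mathcal M}

\title{Estimating the average of several ordered exponential location parameters under Linex loss: exact minimax risks and a phase transition for unknown scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Samples of size $n\ge2$ are drawn from $k$ exponential populations whose location parameters satisfy $0\le\mu_1\le\dots\le\mu_k\le V$. We find the minimax risk for the average location as $k\to\infty$, with its exact constant, under Linex and squared error loss. When the scale parameters are known, the order restriction multiplies the usual risk by an explicit factor $\phi<1$, which is of order $k^{-1/2}$ for fixed $V$. A common unknown scale costs a further factor $n/(n-\phi)$. When the $k$ scales are unknown and unequal, there is a phase transition at $V\asymp k^{1/3}$. Below it, the unknown scales cost nothing. An explicit pooled estimator is then asymptotically minimax, whereas the minimum variance unbiased estimator loses a factor $n/(n-1)$. Above it, no estimator can avoid this factor. The results carry over to censored samples and record values, and they give the exact minimax constant for the area under a monotone support boundary.
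\end{abstract}

\section{Introduction}
The location parameter of an exponential lifetime is a period during which failure cannot occur. The order of such guarantee times is often known before their values are, as in the following situations.
\begin{enumerate}
\item[(i)] Each production lot of a component incorporates the corrections made to earlier lots.
\item[(ii)] Identical units are operated at a decreasing sequence of stress levels.
\end{enumerate}
Such studies may involve many populations and only a few units from each. Two questions are basic. How much can be saved by using the order? How much of the saving survives when the scale parameters are unknown?

Earlier work concerns mainly a fixed number of populations; see \citet{vE} for a survey. \citet{PK} improved the usual estimators of two ordered exponential locations with unknown scale, and \citet{MS} did so for known scales. \citet{VMS} obtained inadmissibility results for $k$ populations. \citet{GM} unified many results for two populations. \citet{Ku} studied minimax estimation of linear combinations of restricted location parameters. Our starting point is the paper of \citet{BPK}. They work under Linex loss, separate the cases of known, equal unknown and unequal unknown scales, and measure their improvements by simulation for $k=2$. These results do not determine the largest possible improvement.

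Large numbers of ordered locations appear in the theory of boundary estimation. \citet{KST} found the exact minimax risk for a monotone boundary in Hausdorff distance. The work closest to ours is that of \citet{RS}. For a H\"older or monotone boundary with known intensity, they showed that the maximum likelihood estimator (MLE) is complete and sufficient, and that a correction based on the number of observations lying on it gives unbiased estimators of linear functionals. The estimator in our Section \ref{known} is the discrete form of theirs. Their lower bound identifies the rate but not the constant. The construction was developed further by \citet{BR} and \citet{LM}, and Bayesian procedures were studied by \citet{RSH}. With one unknown scale for each population, the problem also has incidental parameters in the sense of \citet{NS}. Our lower bounds treat the parameters of separate blocks as random, a device used for such problems by \citet{BK} and \citet{Zh}. We know of no earlier minimax result for ordered exponential locations with a growing number of unknown scales.

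Let $X_{i1},\dots,X_{in}$, $i=1,\dots,k$, be independent samples, the $i$th having density $\sigma_i^{-1}e^{-(x-\mu_i)/\sigma_i}$ for $x\ge\mu_i$. Assume that
\begin{equation}\label{space}
0\le\mu_1\le\dots\le\mu_k\le V,\qquad 0<\sigma_*\le\sigma_i\le\sigma^*,
\end{equation}
where $\sigma_*<\sigma^*$. We estimate the average guarantee time $\bar\mu=k^{-1}\sum_i\mu_i$ under the Linex loss of \citet{Va},
\begin{equation}\label{loss}
L(t)=e^{pt}-pt-1,\qquad t=(\hat\mu-\bar\mu)/\sigma^*,\quad p\ne0 .
\end{equation}
Let $\M_1,\M_2,\M_3$ be the minimax risks over \eqref{space} when the scales are, respectively, known and equal to $\sigma^*$, equal but unknown, and unknown and unequal. Throughout, $n\ge2$, $p$, $\sigma_*$ and $\sigma^*$ are fixed, $k\to\infty$, and $V=V_k$ is any sequence with $kV\to\infty$. Put
\begin{equation}\label{phi}
h=\frac{nV}{k\sigma^*},\qquad \phi(h)=1-\sum_{j=1}^\infty\frac{e^{-hj(j+1)/2}}{j(j+1)} .
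\end{equation}
The function $\phi$ increases from $0$ to $1$, and $\phi(h)\sim\sqrt{\pi h/2}$ as $h\to0$. Our results are the following.
\begin{enumerate}
\item[(i)] For known scales, $\M_1\sim p^2\phi(h)/(2n^2k)$. The usual unbiased estimator, which ignores the order, has risk $\sim p^2/(2n^2k)$.
\item[(ii)] For a common unknown scale, $\M_2/\M_1\sim n/(n-\phi(h))$.
\item[(iii)] For unknown and unequal scales,
\[
\frac{\M_3}{\M_1}\longrightarrow
\begin{cases}1,&\text{if } V/k^{1/3}\to0,\\ n/(n-1),&\text{if } V/k^{1/3}\to\infty .\end{cases}
\]
The uniformly minimum variance unbiased estimator (UMVUE) is asymptotically minimax in the second regime, but not in the first.
\end{enumerate}
Each risk is attained by an explicit estimator. The proofs also cover the loss $t^2$, with $p^2/2$ replaced by $1$.

Section \ref{prelim} collects exact results on the restricted MLE, and Section \ref{lower} proves a general lower bound. Section \ref{main} treats the three cases in turn and compares them numerically. Section \ref{life} covers other sampling schemes, and Section \ref{concl} concludes.

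\section{Estimation based on the restricted MLE}\label{prelim}
Choose the unit of time so that $\sigma^*=n$. Then $V=kh$, and $s_i=\sigma_i/n$ lies in $[s_*,1]$, where $s_*=\sigma_*/\sigma^*<1$. The statistics $X_i=\min_jX_{ij}$ and $T_i=n^{-1}\sum_j(X_{ij}-X_i)$ are independent, with
\begin{equation}\label{model}
X_i=\mu_i+s_iE_i,\qquad T_i\sim Gamma(n-1,s_i),
\end{equation}
where the $E_i$ are standard exponential and the second gamma parameter is the scale. The likelihood is
\begin{equation}\label{lik}
\prod_{i=1}^k s_i^{-n}e^{-(X_i+T_i-\mu_i)/s_i}\,\one\{X_i\ge\mu_i\}.
\end{equation}
It is convenient to estimate $\theta=\sum_i\mu_i$. If $\delta$ estimates $\theta$, then the loss \eqref{loss} of $\delta/k$ equals $p^2L_k(\delta-\theta)/(2n^2k^2)$, where $L_k(y)=2(nk/p)^2L(y/(nk))$. Taylor's formula gives
\begin{equation}\label{taylor}
|L_k(y)-y^2|\le Ck^{-1}|y|^3e^{C|y|/k}.
\end{equation}
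The letter $C$ denotes constants depending only on $n,p,s_*$, unless stated otherwise.

\subsection{Distribution of the restricted MLE}
Put $Z_{k+1}=V$ and $Z_i=\min(X_i,Z_{i+1})$. The vector $Z=(Z_1,\dots,Z_k)$ is the restricted MLE of $\mu$. Define
\[
R_i=\one\{Z_i<Z_{i+1}\},\quad r_i=ER_i,\quad N=\sum_iR_i,\quad S_i=\frac{Z_i-\mu_i}{s_i},\quad Y_i=X_i+T_i-Z_i .
\]
Thus $R_i=1$ when $X_i$ is a lower record in the sequence $V,X_k,\dots,X_1$. For $y\le V$,
\begin{equation}\label{surv}
P(Z_i\ge y)=e^{-A_i(y)},\qquad A_i(y)=\sum_{j\ge i}(y-\mu_j)_+/s_j .
\end{equation}

Relative to the point $\mu=0$, $s\equiv1$, the likelihood ratios are constant multiples of $\one\{Z\ge\mu\}\exp\{-\sum_i(s_i^{-1}-1)(X_i+T_i)\}$. The events $\{Z\ge\mu\}$ are closed under intersection and generate $\sigma(Z)$. By uniqueness of Laplace transforms, the statistics $Z$, $(Z,\sum_iY_i)$ and $(Z,Y_1,\dots,Y_k)$ are therefore complete and sufficient in the three cases.

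\begin{lemma}\label{basic}
(a) For constants $c_i$, the variable $\sum_ic_i(S_i-R_i)$ has mean $0$ and variance $\sum_ic_i^2r_i$. For constants $u_i<1$, we have $E\prod_ie^{u_iS_i}(1-u_i)^{R_i}=1$.

(b) Given $Z$, the $Y_i$ are independent, with $Y_i\sim Gamma(n-R_i,s_i)$.

(c) $ER_iR_j\le r_ir_j$ for $i\ne j$, and $Ee^{tN}\le\exp\{(e^t-1)EN\}$ for $t\ge0$.
\end{lemma}
\begin{proof}
Condition on $X_{i+1},\dots,X_k$ and put $w=(Z_{i+1}-\mu_i)/s_i\ge0$. Then $S_i=\min(E_i,w)$ and $R_i=\one\{E_i<w\}$. Direct integration shows that $S_i$, $R_i$ and $(S_i-R_i)^2$ all have conditional mean $1-e^{-w}$, and that $e^{uS_i}(1-u)^{R_i}$ has conditional mean $1$. Successive conditioning proves (a).

If $R_i=1$, then $X_i=Z_i$. If $R_i=0$, then $X_i-Z_i$ is conditionally exponential with mean $s_i$, by lack of memory. The variables $Z_1,\dots,Z_{i-1}$ depend on $X_i,\dots,X_k$ only through $Z_i$. This proves (b).

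By \eqref{surv}, $P(R_j=1\mid Z_j=y)=1/(s_jA_j'(y))$ for $\mu_j<y<V$, and this probability is $0$ at $y=V$. It is nonincreasing in $y$, because $A_j$ is convex. On the other hand, each $R_i$ with $i<j$ is a function of $(X_1,\dots,X_{j-1},Z_j)$ that is nondecreasing in $Z_j$. The vector $(X_1,\dots,X_{j-1})$ is independent of $(Z_j,R_j)$. Chebyshev's covariance inequality, applied to functions of $Z_j$, now gives $ER_iR_j\le r_ir_j$ and $E\prod_{i\le j}e^{tR_i}\le Ee^{tR_j}\,E\prod_{i<j}e^{tR_i}$. Induction proves (c).
\end{proof}

\subsection{The largest bias of the restricted MLE}
Let $\xi=\min_{j\ge0}(jh+E_j)$. Then $P(\xi>y)=e^{-A(y)}$, where $A(y)=\sum_{j\ge0}(y-jh)_+$. Integrating over the intervals $[(j-1)h,jh]$ gives $E\xi=\phi(h)$. This is also the limiting record rate of the linear trend model of \citet{BaRe}, for exponential errors. Since $y^2/(2h)\le A(y)\le y^2/(2h)+y$,
\begin{equation}\label{phibound}
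\sqrt{\pi h/2}-h\le\phi(h)\le\sqrt{\pi h/2},\qquad E\xi^2\le2h .
\end{equation}
We write
\[
v=k\phi(h),
\]
so that $v\le k$ and $v\asymp\min(k,\sqrt{kV})\to\infty$.

\begin{lemma}\label{bias}
At every point of \eqref{space},
\[
\sum_is_ir_i=\sum_iE(Z_i-\mu_i)\le v,\qquad \sum_ir_i^2\le 2V/s_* .
\]
If $\mu_i=(i-1)h$ and $s_i=1$ for all $i$, then $EN\ge v-1$.
\end{lemma}
\begin{proof}
The equality follows from Lemma \ref{basic}(a). Extend $\mu$ by $\mu_{i+k}=\mu_i+V$, and take further independent exponentials $E_i$ for $i>k$. Since $s_j\le1$, and $\mu_j\ge V$ for $j>k$,
\[
Z_i-\mu_i\le\min_{j\ge0}(\mu_{i+j}-\mu_i+E_{i+j}).
\]
The expectation of the right side is a concave function of the sequence $(\mu_{i+j}-\mu_i)_{j\ge0}$. The average of these sequences over $i=1,\dots,k$ is $(jh)_{j\ge0}$. Jensen's inequality gives the bound $v$.

Next, $(A_i-A_{i+1})e^{-A_i}\le e^{-A_{i+1}}-e^{-A_i}$, where $A_{k+1}=0$. Hence
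\[
s_*\sum_ir_i^2\le\sum_i\frac{E(Z_i-\mu_i)^2}{s_i}=2\int_0^V\sum_i(A_i-A_{i+1})(y)\,e^{-A_i(y)}\,dy\le2V .
\]
At the equally spaced point, $Z_i-\mu_i$ has the law of $\min\{\xi,(k-i+1)h\}$. So $EN\ge v-\sum_{j\ge1}E(\xi-jh)_+\ge v-E\xi^2/(2h)\ge v-1$.
\end{proof}

\begin{remark}
Lemma \ref{basic} also applies to single components. Suppose that $\sigma_i$ is known and $p<n$, and use \eqref{loss} with $t=(\hat\mu_i-\mu_i)/\sigma_i$. The estimator $Z_i+R_i(\sigma_i/p)\log(1-p/n)$ satisfies $Ee^{pt}=1$. Its risk is therefore exactly $r_i$ times the risk $-p/n-\log(1-p/n)$ of the best location equivariant estimator. When all scales equal $\sigma^*$, the average of these $k$ risk ratios is at most $\phi(h)$.
\end{remark}

\subsection{From squared error to Linex loss}
The next lemma lets us compute all upper bounds under squared error. We use the inequality $-u-\log(1-u)\le u^2$ for $|u|\le1/2$. It shows that a $Gamma(f,1)$ variable $\Gamma$ satisfies
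\begin{equation}\label{gamma}
Ee^{u(\Gamma-f)}\le e^{fu^2},\qquad |u|\le1/2 .
\end{equation}

\begin{lemma}\label{linex}
Let $d\ge1$ and $d^3=o(\sqrt v)$. Suppose that $\Delta=\Delta_1+\Delta_2+\Delta_3$, where
\begin{itemize}
\item $\Delta_1=\sum_ic_i(S_i-R_i)$ for constants $c_i\in[0,1]$;
\item $|\Delta_2|\le d\sqrt v$;
\item $E(e^{t\Delta_3}\mid Z)\le e^{2dt^2N}$ for $|t|\le1/(4d)$.
\end{itemize}
Then $EL_k(\Delta)=E\Delta^2+o(v)$, uniformly over \eqref{space}.
\end{lemma}
\begin{proof}
Apply Lemma \ref{basic}(a) with $u_i=2tc_i$ and then the Cauchy--Schwarz inequality. This gives $Ee^{t\Delta_1}\le(Ee^{4t^2N})^{1/2}$ for $|t|\le1/4$. Put $w=8d\sqrt v$ and $t=\pm2/w$. Since $EN\le v/s_*$, Lemma \ref{basic}(c) shows that $Ee^{t\Delta_1}$ and $Ee^{t\Delta_3}$ are bounded. Thus $Ee^{|\Delta|/w}\le C$. As $w=o(k)$, inequality \eqref{taylor} gives $|EL_k(\Delta)-E\Delta^2|\le Cw^3/k\le Cd^3\sqrt v=o(v)$.
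\end{proof}

\section{A general lower bound}\label{lower}
Let $\rho_1\le\rho_2\le\rho_3$ be the minimax risks for $\theta$ in the three cases under the truncated loss $\min\{(\delta-\theta)^2,k^{3/2}\}$. Randomized estimators are allowed. Each $\rho_j$ is nondecreasing in $V$. By \eqref{taylor} and the monotonicity of $L_k$ on each half line,
\begin{equation}\label{trunc}
\M_j\ge(1-o(1))\,\frac{p^2}{2n^2k^2}\,\rho_j .
\end{equation}

\subsection{An information inequality}
We use the van Trees inequality in the following form \citep{GL}. Let positive densities $f_t$ be continuously differentiable in $t\in[-\tau,\tau]$, with centred scores and Fisher information at most $I$. If $t$ has density $\tau^{-1}\cos^2(\pi t/(2\tau))$, then every estimator of $t$ has Bayes mean squared error at least $(I+\pi^2/\tau^2)^{-1}$.

\begin{lemma}\label{vt}
Let $\tau=m^{-1/2}$, and let $\Pi_t$, $|t|\le\tau$, be priors on the parameter space of case $j$. Suppose that the marginal densities of the data are regular in the above sense, with information at most $mJ$. Suppose also that, under $\Pi_t$, the parameter $\theta$ has mean $\psi+mat$ and variance at most $\eta m$, where $0<2a\sqrt m\le k^{3/4}$. Then
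\[
\sqrt{\rho_j}\ge\sqrt m\left(\frac{a}{\sqrt{J+\pi^2}}-\sqrt\eta\right).
\]
\end{lemma}
\begin{proof}
Write $\psi(t)=\psi+mat$. Given an estimator $\delta$, let $\delta'$ be its projection on the interval $[\psi(-\tau),\psi(\tau)]$, which has length $2a\sqrt m$. Then
\[
|\delta'-\psi(t)|\le\min\{|\delta-\theta|,k^{3/4}\}+|\theta-\psi(t)| .
\]
Draw $t$ from the cosine prior and the parameter from $\Pi_t$. By the van Trees inequality, the left side has second moment at least $ma^2/(J+\pi^2)$. Minkowski's inequality completes the proof.
\end{proof}

\subsection{Approximating unbiased estimators by likelihood ratios}\label{block}
We will construct priors whose marginal score is close to an unbiased estimator. Fix $B\ge4$ and $h_1<\infty$, and suppose that $h\le h_1$. In this section constants may also depend on $B$ and $h_1$. Put
\[
b=\lceil B/\phi(h)\rceil,\qquad H=bh,\qquad M=bH .
\]
Since $\phi(h)/\sqrt h$ is bounded below on $(0,h_1]$, we have $H\le M\le C$.

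A \emph{block} is the model \eqref{model} with $b$ populations and upper bound $H$. In this subsection $Z_i$, $R_i$ and $N$ refer to one block. Its reference point $\omega_0$ has locations $\mu_i^0=(i-1)h$ and unit scales. Expectations and the $L^2$ norm $\|\cdot\|$ are taken at $\omega_0$, and $S_i=Z_i-\mu^0_i$. By Lemma \ref{bias},
\begin{equation}\label{x}
x:=EN\in[\,b\phi(h)-1,\ b\phi(h)\,]\subset[B-1,B+1].
\end{equation}
Let $\Omega$ be the set of block parameters $\omega=(\nu,s)$ with $\nu\ge\mu^0$. For $\omega\in\Omega$, let $\Lambda_\omega$ be the likelihood ratio to $\omega_0$, and let $\vartheta(\omega)=\sum_i(\nu_i-\mu_i^0)\in[0,M]$. Define
\[
W=\sum_i(S_i-R_i),\qquad W'=\sum_i\Big(S_i-\frac{R_iT_i}{n-1}\Big).
\]
By Lemma \ref{basic}(a) and the independence of $X$ and $T$, both are centred, $\|W\|^2=x$ and $\|W'\|^2=nx/(n-1)$. The same facts, applied at $\omega$, give
\begin{equation}\label{unb}
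E(W'\Lambda_\omega)=\vartheta(\omega)\ \text{ for all }\omega\in\Omega,\qquad E(W\Lambda_\omega)=\vartheta(\omega)\ \text{ if }s\equiv1 .
\end{equation}

\begin{lemma}\label{approx}
There are finitely many points $\omega_j\in\Omega$ and real numbers $\gamma_j$ such that $g=\sum_j\gamma_j(\Lambda_{\omega_j}-1)$ satisfies
\[
\|W'-g\|\le1,\qquad \Lambda_{\omega_j}\le C,\qquad \sum_j|\gamma_j|\le Cb .
\]
The same holds for $W$, with points $\omega_j$ that have unit scales.
\end{lemma}
\begin{proof}
Let $q$ be a positive integer, and let $0<\epsilon\le\min(1,s_*^{-1}-1)$. Put $Q_i=X_i+T_i-\mu_i^0$. Let $\nu$ be nondecreasing, with $\mu^0_i\le\nu_i\le H$. By \eqref{lik}, the point $(\nu,1)$ has likelihood ratio $e^{\vartheta}\one\{X\ge\nu\}$. If the single scale $s_i$ is changed to $1/(1+\epsilon)$, the ratio becomes
\[
e^{\vartheta}(1+\epsilon)^ne^{\epsilon(\nu_i-\mu_i^0)}\,\one\{X\ge\nu\}\,e^{-\epsilon Q_i}.
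\]
Both ratios are at most $2^ne^M$. Hence $\one\{X\ge\nu\}$ and $\one\{X\ge\nu\}e^{-\epsilon Q_i}$ are multiples of bounded likelihood ratios, with coefficients in $[0,1]$. Moreover, any intersection of events $\{Z_i\ge u\}$ with $u\le H$ is almost surely of the form $\{X\ge\nu\}$.

Put $u_l=lH/q$ for $0\le l\le q$, and define
\[
\tilde S_i=\frac Hq\sum_{l=1}^q\one\{Z_i\ge u_l\}-\mu_i^0,\qquad
I_{il}=\one\{Z_i\ge u_{l-1},\,Z_{i+1}\ge u_l\}-\one\{Z_i\ge u_l\}.
\]
Then $0\le S_i-\tilde S_i\le H/q$, and $I_{il}$ is the indicator of $\{u_{l-1}\le Z_i<u_l\le Z_{i+1}\}$. So $\tilde R_i=\sum_{l=1}^qI_{il}\le R_i$. We have $\tilde R_i=R_i$ for all $i$ unless two of the $X_i$ fall in the same interval $[u_{l-1},u_l)$. The $X_i$ have densities at most $1$, so this event has probability at most $q(bH/q)^2=M^2/q$. Since $EN^4\le C$ by Lemma \ref{basic}(c),
\begin{equation}\label{Nerr}
\Big\|\sum_i(R_i-\tilde R_i)\Big\|\le Cq^{-1/4}.
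\end{equation}

Let $Q_i^\epsilon=(1-e^{-\epsilon Q_i})/\epsilon$ and
\[
\tilde W'=\sum_i\tilde S_i-\frac1{n-1}\sum_{i,l}I_{il}\,(Q_i^\epsilon-u_{l-1}+\mu_i^0).
\]
By the first paragraph, $\tilde W'$ is a constant plus a linear combination of bounded likelihood ratios. The absolute values of the coefficients sum to at most $M+2bq(2/\epsilon+H)$. When $I_{il}=1$, we have $\tilde S_i=u_{l-1}-\mu_i^0$ and $Q_i=S_i+T_i\le M+T_i$. Also $0\le Q_i-Q_i^\epsilon\le\epsilon Q_i^2$. Consequently
\[
|W'-\tilde W'|\le\frac{2M}q+\sum_i(R_i-\tilde R_i)T_i+\epsilon\sum_iR_i(M+T_i)^2 .
\]
Apply Minkowski's inequality conditionally on $X$, and use \eqref{Nerr}. This gives $\|W'-\tilde W'\|\le C(q^{-1/4}+\epsilon)$, with $C$ independent of $q$ and $\epsilon$. Choose $q$ and $\epsilon$, independently of $h$, to make this at most $1$. Then $g=\tilde W'-E\tilde W'$ has the required form, because $E\Lambda_\omega=1$. Centring does not increase the error, because $EW'=0$.

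For $W$, use $\tilde W=\sum_i(\tilde S_i-\tilde R_i)$ in the same way.
\end{proof}

\subsection{The least favourable priors}\label{priors}
Let $m=\lfloor k/b\rfloor$ and $\tau=m^{-1/2}$. Since $v\to\infty$, we have $m\to\infty$. Divide the first $mb$ populations into $m$ consecutive blocks, and shift the $l$th block by $(l-1)H$. Give the remaining populations location $V$ and unit scale. As $mH\le V$, every choice of points of $\Omega$ in the $m$ blocks satisfies \eqref{space}. The parameter $\theta$ is then a constant plus the sum of the $m$ values of $\vartheta$.

Suppose that $k\phi(h)^3\to\infty$. Since $(b\tau)^2\sim b^3/k$, this gives $b\tau\to0$. Let $W_*$ be $W$ or $W'$, and take $g$, $\gamma_j$, $\omega_j$ from Lemma \ref{approx}. For $|t|\le\tau$, define a prior $\zeta_t$ on one block by
\begin{equation}\label{zeta}
\zeta_t=\text{mass }\tau|\gamma_j|+t\gamma_j\text{ at each }\omega_j,\text{ and the remaining mass at }\omega_0 .
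\end{equation}
The masses at the $\omega_j$ are nonnegative and total $O(b\tau)=o(1)$. Let $\Pi_t$ draw the $m$ blocks independently from $\zeta_t$.

The marginal density of a block, relative to $\omega_0$, is
\[
f_t=1+\tau\sum_j|\gamma_j|(\Lambda_{\omega_j}-1)+tg .
\]
It equals $1+O(b\tau)$ uniformly, so its information is $E(g^2/f_t)=(1+o(1))\|g\|^2$. By \eqref{unb}, the mean of $\vartheta$ under $\zeta_t$ is affine in $t$, with slope $a=E(W_*g)$. Its variance is $O(M^2b\tau)=o(1)$.

Put $y=\|W_*\|^2\in[B-1,2B+2]$. Then $|a-y|\le\sqrt y$ and $\|g\|\le\sqrt y+1$. Lemma \ref{vt} bounds the minimax risk below by $(1-C_0B^{-1/2}-o(1))\,my$, where $C_0$ is an absolute constant. This bound applies to $\rho_1$ if $W_*=W$, and to $\rho_3$ if $W_*=W'$. By \eqref{x},
\begin{equation}\label{mx}
mx\ge(1-B^{-1}-o(1))\,v .
\end{equation}
Letting $k\to\infty$ and then $B\to\infty$ proves the following result.

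\begin{proposition}\label{general}
If $h$ is bounded and $k\phi(h)^3\to\infty$, then
\[
\rho_1\ge(1-o(1))\,v,\qquad \rho_3\ge(1-o(1))\,\frac{n}{n-1}\,v .
\]
\end{proposition}

\section{Minimax estimation of the average location}\label{main}
In proving lower bounds we may pass to a subsequence on which $h\to h_\infty\in[0,\infty]$. If $h_\infty>0$, it is enough to treat a fixed $h$. Indeed, we may reduce $V$ to $kh'$ for any fixed $h'<h_\infty$, and then let $h'\uparrow h_\infty$. This works because $\phi$ is continuous on $[0,\infty]$.

\subsection{Estimation when the scales are known}\label{known}
Consider
\[
\delta_K=\sum_i(Z_i-s_iR_i).
\]
Its error is $\sum_is_i(S_i-R_i)$, so it is the UMVUE. By Lemmas \ref{basic} and \ref{bias}, its variance is $\sum_is_i^2r_i\le v$. Lemma \ref{linex} with $d=1$ gives $EL_k(\delta_K-\theta)\le(1+o(1))v$. This upper bound holds for any known scales in $[\sigma_*,\sigma^*]$.

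For fixed $h$, Proposition \ref{general} gives the matching lower bound. Suppose now that $h\to0$. Fix $h'>0$, and put $l=\lceil\sqrt{h'/h}\,\rceil$ and $k'=\lfloor k/l\rfloor$. Then $k'\sim k\sqrt{h/h'}\to\infty$. Restrict $\mu$ to be constant, with value $\nu_j$, on the $j$th of $k'$ consecutive runs of $l$ indices. Put the remaining locations at $V$.

The minima of the $X_i$ over the runs are sufficient for this submodel. After multiplication by $l$, they have unit scale and ordered locations $l\nu_j\in[0,lV]$, where $lV\ge k'h'$. Also $\theta=\sum_jl\nu_j$ plus a constant. So the submodel contains the known-scale problem with $k'$ populations and fixed spacing $h'$, whose loss is truncated at the lower level $k'^{3/2}$. Hence
\[
\rho_1\ge(1-o(1))\,k'\phi(h')=(1-o(1))\,k\sqrt h\;\frac{\phi(h')}{\sqrt{h'}} .
\]
Letting $h'\to0$ and using \eqref{phibound}, we again obtain $\rho_1\ge(1-o(1))v$. Together with \eqref{trunc}, this proves the following theorem.

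\begin{theorem}\label{T1}
If $k\to\infty$ and $kV\to\infty$, then
\[
\M_1\sim\frac{p^2}{2n^2k}\,\phi(h),
\]
and $\delta_K/k$ is asymptotically minimax.
\end{theorem}

\subsection{Estimation when the scales are equal but unknown}\label{equal}
Let $s_i=s$ for all $i$. By Lemma \ref{basic}(b), given $Z$, the sum $\sum_iY_i$ has the $Gamma(nk-N,s)$ law. The UMVUE is therefore
\[
\delta_E=\sum_iZ_i-N\hat s,\qquad \hat s=\frac{\sum_iY_i}{nk-N}.
\]
Its error is $s\sum_i(S_i-R_i)+N(s-\hat s)$, and the two terms are uncorrelated. So its variance is $s^2EF(N)$, where $F(y)=y/(1-y/(nk))$. On $[0,k]$ we have $F''\le8/k$, and $\Var N\le EN\le k$ by Lemma \ref{basic}(c). Thus $EF(N)\le F(EN)+4$.

Put $z=EN/k\le1$. Then $sz\le\phi(h)$ by Lemma \ref{bias}. Since $y(1-y/n)$ increases on $[0,1]$,
\[
s^2F(EN)=\frac{k(sz)^2}{z(1-z/n)}\le\frac{k\,sz}{1-sz/n}\le\frac{n}{n-\phi(h)}\,v .
\]
As $nk-N\ge N$, inequality \eqref{gamma} gives $E(e^{tN(s-\hat s)}\mid Z)\le e^{t^2N}$ for $|t|\le1/2$. So Lemma \ref{linex} applies with $d=1$, and the Linex risk obeys the same bound up to $o(v)$.

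We turn to the lower bound. If $h\to0$, it follows from $\rho_2\ge\rho_1$. So let $h$ be fixed, in which case the block of Section \ref{block} is fixed as well. Draw the locations from the prior \eqref{zeta} for $W_*=W$. Give all $k$ populations the common scale $1/(1+\epsilon)$, where
\[
\epsilon=\beta(\tau+t),\qquad \beta=x/(nb)\le1/2 .
\]
This scale lies in $[s_*,1]$ for large $k$. The mean and variance of $\theta$ are as in Section \ref{priors}, so $|a-x|\le\sqrt x$. By \eqref{lik}, the marginal density of a block is now
\[
f_t=(1+\epsilon)^{nb}e^{-\epsilon\sum_iQ_i}\int\Lambda_\omega\, e^{\epsilon\vartheta(\omega)}\,\zeta_t(d\omega).
\]
Uniformly in the data and in $t$, the integral is $1+O(\tau)$ and its derivative in $t$ is $g+O(\tau)$. With $U=\sum_i(Q_i-n)$, it follows that
\[
f_t\le1+O(\tau),\qquad \partial_t\log f_t=g-\beta U+O(\tau).
\]
The information of a block is thus at most $\|g-\beta U\|^2+o(1)$. The fewer than $b$ leftover populations add only $O(1)$ to the total information.

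Now $\|U\|^2=nb$ and $U=W+\sum_i(Y_i-n+R_i)$. Lemma \ref{basic}(b) gives $E(UW)=x$, and hence $\|W-\beta U\|^2=x(1-\beta)$. So $\|g-\beta U\|\le\sqrt{x(1-\beta)}+1$, and Lemma \ref{vt} yields
\[
\rho_2\ge(1-C_0B^{-1/2}-o(1))\,\frac{mx}{1-\beta}
\]
for an absolute constant $C_0$. By \eqref{x}, $\beta\ge(1-B^{-1})\phi(h)/n$. Using \eqref{mx} and letting $B\to\infty$, we arrive at the next theorem.

\begin{theorem}\label{T2}
If $k\to\infty$ and $kV\to\infty$, then
\[
\M_2\sim\frac{p^2}{2n^2k}\,\phi(h)\,\frac{n}{n-\phi(h)},
\]
and $\delta_E/k$ is asymptotically minimax.
\end{theorem}

\subsection{Estimation when the scales are unknown and unequal}\label{unequal}
For an integer $d$ with $1\le d\le k$, divide the indices into consecutive groups $G$ with $d\le|G|<2d$. Put $N_G=\sum_{i\in G}R_i$, and define
\begin{equation}\label{pooled}
\delta_d=\sum_iZ_i-\sum_GN_G\,\hat c_G,\qquad
\hat c_G=|G|\int_0^{\min_{i\in G}Y_i}\prod_{i\in G}\Big(1-\frac u{Y_i}\Big)^{n-1-R_i}du .
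\end{equation}
The statistic $\hat c_G$ estimates the harmonic mean $c_G=|G|/\sum_{i\in G}s_i^{-1}\le1$. Reciprocals of sums of rates also arise in the common location problem of \citet{GR}.

To see that $\hat c_G$ is conditionally unbiased, put $\chi_i(u)=(1-u/Y_i)^{n-1-R_i}\one\{Y_i>u\}$. Given $Z$, a $Gamma(n-R_i,s_i)$ variable is a sum of $n-R_i$ independent exponentials. The conditional probability, given the sum, that the first summand exceeds $u$ is $\chi_i(u)$. Therefore $E(\chi_i(u)\mid Z)=e^{-u/s_i}$. Moreover, $\hat c_G$ is the conditional expectation of $|G|$ times the smallest of these first summands, which is exponential with mean $c_G$. It follows that, given $Z$, the $\hat c_G$ are independent and
\begin{equation}\label{chat}
E(\hat c_G\mid Z)=c_G,\qquad \Var(\hat c_G\mid Z)\le1,\qquad E(e^{u(\hat c_G-c_G)}\mid Z)\le e^{u^2}\quad(|u|\le1/2).
\end{equation}

Write $c_i=c_G$ for $i\in G$. Then $\delta_d-\theta=\Delta_1+\Delta_2+\Delta_3$, where
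\[
\Delta_1=\sum_ic_i(S_i-R_i),\qquad \Delta_2=\sum_i\Big(1-\frac{c_i}{s_i}\Big)(Z_i-\mu_i),\qquad \Delta_3=\sum_GN_G(c_G-\hat c_G).
\]
Since $N_G<2d$, \eqref{chat} shows that $\Delta_3$ satisfies the hypothesis of Lemma \ref{linex}.

\medskip\noindent\emph{The unbiased estimator.}
For $d=1$ we have $\Delta_2=0$, and
\[
\delta_1=\sum_i\Big(Z_i-\frac{R_iT_i}{n-1}\Big)
\]
is the UMVUE. Its variance is $\frac n{n-1}\sum_is_i^2r_i$. By Lemmas \ref{bias} and \ref{linex},
\begin{equation}\label{umvu}
\sup EL_k(\delta_1-\theta)\sim\frac n{n-1}\,v\qquad\text{for every sequence with }kV\to\infty .
\end{equation}

\medskip\noindent\emph{Above the threshold.}
Suppose that $V^3/k\to\infty$. If $h\to0$, then $k\phi(h)^3\asymp(V^3/k)^{1/2}\to\infty$. For fixed $h$, the condition $k\phi(h)^3\to\infty$ is automatic. In both cases Proposition \ref{general} gives $\rho_3\ge(1-o(1))\,nv/(n-1)$, which matches \eqref{umvu}.

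\medskip\noindent\emph{Below the threshold.}
Suppose that $V^3/k\to0$. Then $v\asymp\sqrt{kV}$ and $V/\sqrt v\asymp(V^3/k)^{1/4}\to0$. So we can choose $d$ with
\begin{equation}\label{d}
d\to\infty,\qquad d^3+dV=o(\sqrt v).
\end{equation}
We bound the three terms of the error.

Within a group, the numbers $1-c_G/s_i$ sum to zero, and their positive parts sum to at most $|G|$. The contribution of $G$ to $\Delta_2$ is thus at most $|G|$ times the oscillation of $Z_i-\mu_i$ over $G$. Both $Z$ and $\mu$ are nondecreasing with values in $[0,V]$, so these oscillations sum to at most $2V$. Therefore
\begin{equation}\label{D2}
|\Delta_2|\le4dV .
\end{equation}
Since $\sum_ic_iS_i=\sum_i(Z_i-\mu_i)-\Delta_2$, Lemmas \ref{basic} and \ref{bias} give
\begin{equation}\label{D1}
E\Delta_1^2=\sum_ic_i^2r_i\le E\sum_ic_iS_i\le v+4dV .
\end{equation}

For $\Delta_3$, condition on $Z$ and first consider a group with $N_G=1$. If $R_i=0$, then $Y_i$ has shape $n\ge2$, so $EY_i^{-3/2}\le C$ and
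\[
\Var\chi_i(u)\le E(1-\chi_i(u))^{3/2}\le E\{(n-1)u/Y_i\}^{3/2}\le Cu^{3/2}.
\]
For the one index with $R_i=1$, we have $\Var\chi_i(u)\le E(1-\chi_i(u))\le u/s_*$. The variance of a product of independent $[0,1]$-valued variables is at most the sum of their variances. It is also at most the mean of the product. Hence
\[
\Var\prod_{i\in G}\chi_i(y/|G|)\le\min\{Cd^{-1/2}(y^{3/2}+y),\ e^{-y}\}.
\]
Bound this minimum by the geometric mean of its two terms. Minkowski's inequality, applied to $\hat c_G=\int_0^\infty\prod_i\chi_i(y/|G|)\,dy$, then gives $\Var(\hat c_G\mid Z)\le Cd^{-1/4}$.

For a group with $N_G\ge2$, use \eqref{chat} and $N_G^2\le2N_G(N_G-1)$. By Lemma \ref{basic}(c), $EN_G(N_G-1)\le2d\sum_{i\in G}r_i^2$. Summing over the groups and using Lemma \ref{bias}, we get
\begin{equation}\label{D3}
E\Delta_3^2\le Cd^{-1/4}EN+4d\sum_ir_i^2\le C(d^{-1/4}v+dV).
\end{equation}

By \eqref{d}--\eqref{D3}, $E(\delta_d-\theta)^2\le(1+o(1))v$ uniformly over \eqref{space}. Lemma \ref{linex} transfers this bound to $L_k$. Finally, $\rho_3\ge\rho_1\ge(1-o(1))v$ by Section \ref{known}. We have proved our main theorem.

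\begin{theorem}\label{T3}
Let $k\to\infty$ and $kV\to\infty$, and let the scales be unknown and unequal.
\begin{itemize}
\item[(i)] If $V/k^{1/3}\to0$, then
\[
\M_3\sim\frac{p^2}{2n^2k}\,\phi(h).
\]
The pooled estimator $\delta_d/k$ of \eqref{pooled} is asymptotically minimax for every $d$ satisfying \eqref{d}. The maximum risk of the UMVUE $\delta_1/k$ is asymptotically $n/(n-1)$ times the minimax risk.
\item[(ii)] If $V/k^{1/3}\to\infty$, then
\[
\M_3\sim\frac{p^2}{2n^2k}\,\phi(h)\,\frac n{n-1},
\]
and the UMVUE is asymptotically minimax.
\end{itemize}
\end{theorem}

The exponent $1/3$ can be read from either side. Pooling the scales of neighbouring populations creates a bias of order at most $V$ in $\theta$, against a standard deviation of order $(kV)^{1/4}$. Conversely, a prior can reproduce the score $W'$ by attaching a change of scale to the position of a jump in $\mu$. A block has $b$ such positions, and each needs mass of order $m^{-1/2}$. Both calculations balance at $V\asymp k^{1/3}$. The threshold is the same however short the fixed interval $[\sigma_*,\sigma^*]$ is.

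For a fixed range, the three theorems give a single answer.

\begin{corollary}
If $V$ is fixed, then
\[
\M_1\sim\M_2\sim\M_3\sim\frac{p^2}{2}\sqrt{\frac{\pi V}{2\sigma^*}}\;(nk)^{-3/2}.
\]
The estimator $\delta_d/k$ attains this risk whenever $d\to\infty$ and $d=o(k^{1/12})$.
\end{corollary}

\subsection{A numerical comparison}
Table \ref{tab} gives the limits of $2n^2k\M_j/p^2$ for fixed $h$ and $n=2$, computed from the series \eqref{phi}. The last column gives the corresponding value for the usual unbiased estimator that ignores the order.

\begin{table}[ht]
\caption{Limiting normalized minimax risks for $n=2$.}\label{tab}
\centering\medskip
\begin{tabular}{lcccccc}
\hline\hline
Scales & $h=0.01$ & $h=0.1$ & $h=0.5$ & $h=1$ & $h=2$ & Order ignored\\
\hline
Known & 0.120 & 0.348 & 0.655 & 0.808 & 0.932 & 1\\
Equal, unknown & 0.128 & 0.421 & 0.974 & 1.354 & 1.745 & 2\\
Unequal, unknown & 0.241 & 0.696 & 1.310 & 1.615 & 1.864 & 2\\
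\hline\hline
\end{tabular}
\end{table}

\begin{itemize}
\item[(i)] At $h=0.1$, the largest guaranteed reduction of risk is about $65\%$ for known or unequal scales, and $79\%$ for a common unknown scale.
\item[(ii)] For fixed $h$, however small, unequal scales double the minimax risk. By Theorem \ref{T3}, this penalty disappears once $h=o(k^{-2/3})$.
\end{itemize}

\section{Application to other sampling schemes}\label{life}
The proofs use the sample size in two ways only: as the divisor in $s_i=\sigma_i/n$, and through the shape of $T_i$. These roles can be separated.

\subsection{Type-II and progressive Type-II censoring}
Suppose that $n$ units from each population are put on test and $r\ge2$ failures are observed, with or without progressive withdrawals. The first failure time is $\mu_i+\sigma_iE_i/n$. The total time on test after it is an independent $Gamma(r-1,\sigma_i)$ variable, and the pair is sufficient \citep{BA}. Dividing the second statistic by $n$ gives \eqref{model} with shape $r-1$. Theorems \ref{T1}--\ref{T3} therefore hold with the same $h$ and the same factor $p^2/(2n^2k)$. The penalties for unknown scales become $r/(r-\phi(h))$ and $r/(r-1)$, and $r$ replaces $n$ in the estimators.

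\subsection{Record values}
Suppose that the first $r\ge2$ upper records of each population are observed. The first record is $\mu_i+\sigma_iE_i$. The difference between the last and the first is an independent $Gamma(r-1,\sigma_i)$ variable, and the pair is sufficient. The preceding conclusions hold with $n=1$.

\subsection{Poisson sampling above a monotone boundary}
In the model of \citet{RS}, one observes a Poisson process on $[0,1]\times\mathbb R$ with intensity $\lambda\one\{y\ge f(x)\}$. Let $f$ be nondecreasing, with values in a fixed interval $[0,V_0]$, and take $k=\lceil\lambda^3\rceil$.

If $f$ is constant on each of $k$ equal subintervals, the lowest points in the $k$ columns are sufficient. After multiplication by $\lambda/k$, their heights follow \eqref{model} with unit scales. Here $V=\lambda V_0/k$, $\theta=\lambda\int f$ and $v\sim\sqrt{\pi\lambda V_0/2}$. Section \ref{known} thus gives the minimax risk over these step functions.

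A general $f$ is within $V_0/k$ in $L^1$ of such a step function. The laws of the two processes then differ by at most $\lambda V_0/k=O(\lambda^{-2})$ in total variation. For an estimator truncated to $[0,V_0]$, this changes the risk by $O(\lambda^{-2})$. We obtain the following corollary.

\begin{corollary}
As $\lambda\to\infty$,
\[
\inf_\delta\sup_fE\Big(\delta-\int_0^1f\Big)^2\sim\sqrt{\pi V_0/2}\;\lambda^{-3/2}.
\]
\end{corollary}

\section{Conclusions}\label{concl}
For the average of many ordered guarantee times, the value of the order restriction is measured exactly by $\phi(h)$. A common unknown scale costs the factor $n/(n-\phi(h))$. Unknown and unequal scales cost nothing when the range of the locations is small compared with $k^{1/3}$, and they cost the factor $n/(n-1)$ when it is large. In the former case the best unbiased estimator should be replaced by one that pools neighbouring scales.

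The optimality statements are asymptotic and concern the average rather than single components. When $V$ is of exact order $k^{1/3}$, our results place the limit points of $\M_3/\M_1$ in $[1,n/(n-1)]$. The precise constant in that window remains open.

\begin{thebibliography}{99}
\bibitem[Bajpai et al.(2025)]{BPK} Bajpai, S., Patra, L. K. and Kayal, S. (2025). Estimating location parameters of several exponential distributions with ordered restriction under Linex loss function. arXiv:2510.16527.
\bibitem[Balakrishnan and Aggarwala(2000)]{BA} Balakrishnan, N. and Aggarwala, R. (2000). \emph{Progressive Censoring: Theory, Methods, and Applications}. Birkh\"auser.
\bibitem[Baldin and Rei\ss(2016)]{BR} Baldin, N. and Rei\ss, M. (2016). Unbiased estimation of the volume of a convex body. \emph{Stochastic Process. Appl.} 126, 3716--3732.
\bibitem[Ballerini and Resnick(1985)]{BaRe} Ballerini, R. and Resnick, S. (1985). Records from improving populations. \emph{J. Appl. Probab.} 22, 487--502.
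\bibitem[Bickel and Klaassen(1986)]{BK} Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. \emph{Adv. Appl. Math.} 7, 55--69.
\bibitem[Garg and Misra(2021)]{GM} Garg, N. and Misra, N. (2021). Componentwise equivariant estimation of order restricted location and scale parameters in bivariate models: a unified study. arXiv:2109.14997.
\bibitem[Ghosh and Razmpour(1984)]{GR} Ghosh, M. and Razmpour, A. (1984). Estimation of the common location parameter of several exponentials. \emph{Sankhy\=a A} 46, 383--394.
\bibitem[Gill and Levit(1995)]{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Korostelev et al.(1995)]{KST} Korostelev, A. P., Simar, L. and Tsybakov, A. B. (1995). Efficient estimation of monotone boundaries. \emph{Ann. Statist.} 23, 476--489.
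\bibitem[Kubokawa(2012)]{Ku} Kubokawa, T. (2012). Minimax estimation of linear combinations of restricted location parameters. \emph{IMS Collections} 8, 24--41.
\bibitem[Last and Molchanov(2022)]{LM} Last, G. and Molchanov, I. (2022). Poisson hulls. arXiv:2212.02150.
\bibitem[Misra and Singh(1994)]{MS} Misra, N. and Singh, H. (1994). Estimation of ordered location parameters: the exponential distribution. \emph{Statistics} 25, 239--249.
\bibitem[Neyman and Scott(1948)]{NS} Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\bibitem[Pal and Kushary(1992)]{PK} Pal, N. and Kushary, D. (1992). On order restricted location parameters of two exponential distributions. \emph{Statist. Decisions} 10, 133--152.
\bibitem[Rei\ss{} and Schmidt-Hieber(2020)]{RSH} Rei\ss, M. and Schmidt-Hieber, J. (2020). Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. \emph{Ann. Statist.} 48, 1432--1451.
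\bibitem[Rei\ss{} and Selk(2017)]{RS} Rei\ss, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} 23, 1022--1055.
\bibitem[van Eeden(2006)]{vE} van Eeden, C. (2006). \emph{Restricted Parameter Space Estimation Problems}. Springer.
\bibitem[Varian(1975)]{Va} Varian, H. R. (1975). A Bayesian approach to real estate assessment. In \emph{Studies in Bayesian Econometrics and Statistics}, 195--208. North-Holland.
\bibitem[Vijayasree et al.(1995)]{VMS} Vijayasree, G., Misra, N. and Singh, H. (1995). Componentwise estimation of ordered parameters of $k\,(\ge2)$ exponential populations. \emph{Ann. Inst. Statist. Math.} 47, 287--307.
\bibitem[Zhang(2005)]{Zh} Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. \emph{Ann. Statist.} 33, 2022--2041.
\end{thebibliography}
\end{document}
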